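\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RMN}{R_{\mathrm{MN}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\avg}{avg}

\title{Coded Caching with Small Uncoded Caches:\\
Subpacketization lower bounds for arbitrary delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Coded caching lowers the load on a broadcast link, but the scheme of Maddah-Ali and Niesen (MN) cuts each file into $\binom{K}{t}$ subfiles, where $K$ is the number of users and $t=\frac{KM}{N}$. Chittoor, Bhavana and Krishnan gave a lower bound on the rate that depends on the subpacketization $F$. It exceeds the MN rate only by a rounding term. We show that for small caches it can be improved by an unbounded factor. We assume uncoded placement, equal-sized subfiles, $N\geq K$ files and worst-case demands, and we allow any zero-error delivery, linear or not. If $t\to\infty$ and $\frac{M}{N}\leq K^{-\delta}$ for a fixed $\delta>0$, then no scheme with $F$ polynomial in $K$ is within a constant factor of the MN rate. For biregular symmetric placements with $t\to\infty$ and $F=o(\frac{K^2}{t^2\ln t})$, the loss is a factor of at least $(1-o(1))\ln t$. For fixed $t$ and symmetric placements that store each subfile at $t$ users, a rate within a factor $1+o(1)$ of the MN rate needs $(1-o(1))\binom{K}{t}$ subfiles, which is tight. We also show that acyclic index coding bounds cannot give the result for polynomial $F$.
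\end{abstract}

\section{Introduction}
Memory placed close to the users can relieve a congested network. Maddah-Ali and Niesen \cite{MaN} showed that the relief is much greater when the server codes across the demands of different users.

Their system has a server with $N$ files and $K$ users, each with a cache of the size of $M$ files. Every file is divided into $F$ equal subfiles, and $F$ is called the \textit{subpacketization}. The caches are filled before the demands are known. Each user then asks for one file, and the server answers with a common broadcast. The \textit{rate} $R$ is the worst-case length of this broadcast divided by the length of a file. For integer $t=\frac{KM}{N}$, the scheme of \cite{MaN} has
\[
R=\RMN\triangleq\frac{K-t}{t+1},\qquad F=\binom{K}{t}.
\]
This rate is optimal for uncoded placement when $N\geq K$ \cite{WTP,YMA}. Many constructions accept a higher rate in return for a smaller $F$. They use placement delivery arrays (PDAs) \cite{YCTC,WPC}, hypergraphs \cite{SZG}, Ruzsa-Szemer\'edi graphs \cite{STD} and projective geometries \cite{PK,CBK,CKSM}.

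Much less is known about how large the increase in rate must be. One group of converse results restricts the delivery. A regular PDA with rate exactly $\RMN$ needs $F\geq\binom{K}{t}$ \cite{YCTC}. PDAs with constant rate and constant $\frac{M}{N}$ cannot have $F$ linear in $K$ \cite{SZG}. Clique cover delivery on random placements needs very large files \cite{SJT}. These results do not cover general linear or nonlinear delivery.

A second group orders the users and counts an acyclic set of demands \cite{PK,CHWW}. In this way Chittoor, Bhavana and Krishnan \cite[Theorem 2]{CBK} (see also \cite[Theorem 9]{CKSM}) obtained a bound for placements in which every subfile is cached by the same number of users. It holds for any delivery, and in \cite{CBK} it is compared with their projective geometry scheme for small caches. For $t\leq K/2$, however, it exceeds $\RMN$ only by a factor $1+O(Kt/F)$. It thus leaves open whether some delivery can approach $\RMN$ with small caches and polynomial subpacketization. We show that this is impossible when $t$ grows and $\frac{M}{N}$ is polynomially small. To the best of our knowledge, no such result was known for unrestricted delivery.

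The paper is arranged as follows. Section \ref{review} reviews the model and shows that the ordering argument cannot answer the question. Section \ref{lowerbound} proves that a symmetric placement with each subfile at $t$ users satisfies
\[
R\geq \RMN\left(1+\frac{1}{5j^3\,22^j}\left(1-\frac{F\binom{t}{j}}{\binom{K}{j}}\right)\right)
\]
for every $j\in[t]$ (Theorem \ref{stability}). Section \ref{unbounded} treats $t\to\infty$ for the same placements. We obtain $R\geq(1-o(1))\frac{K\ln t}{t}$ if the placement is biregular and $F=o(\frac{K^2}{t^2\ln t})$ (Theorem \ref{logbound}). Our main result is that $R/\RMN\to\infty$ if $t\leq K/2$ and $F\leq (K/t)^a$ for any fixed $a$ (Theorem \ref{main}). In Section \ref{asymptotics} we show that Theorem \ref{stability} has the right order for fixed $t$, and extend the main result to all uncoded placements with polynomially small $\frac{M}{N}$.

\textit{Notations and Terminology:} We write $[n]=\{1,\ldots,n\}$, and $S+w$, $S-w$ for $S\cup\{w\}$, $S\setminus\{w\}$. A random subset \textit{of density $p$} contains each element independently with probability $p$. A \textit{polymatroid} is a nondecreasing submodular set function $g$ with $g(\emptyset)=0$. We write $g(A\mid B)=g(A\cup B)-g(B)$. This quantity is nonincreasing in $B$, and $g(\cdot\mid B)$ is again a polymatroid.

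\section{Review of the model and the bound in \cite{CBK}}
\label{review}
Throughout, $N\geq K$ and decoding is without error. Let $\cK$ be the set of users and $\cF$ the set of $F$ subfile indices. The subfiles $W_{i,f}$, $i\in[N]$, $f\in\cF$, are independent and uniform on a finite alphabet of any size. Entropy is measured in units of one subfile.

In an \textit{uncoded} placement each user stores a set of subfiles. It is \textit{symmetric} if the set $T_f\subseteq\cK$ of users storing $W_{i,f}$ does not depend on $i$. We then write $\cZ_k=\{f:k\in T_f\}$ and $\overline{\cZ}_k=\cF\setminus\cZ_k$. A symmetric placement is \textit{$t$-regular} if $|T_f|=t$ for all $f$, where $1\leq t<K$. It is \textit{biregular} if in addition $|\cZ_k|=tF/K$ for all $k$, which is the class considered in \cite{CBK}. Until Section \ref{asymptotics}, all placements are $t$-regular.

For any ordering $k_1,\ldots,k_K$ of the users, the acyclic bound \cite{WTP,PK} states that
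\begin{equation}\label{acyclic}
RF\geq\sum_{i=1}^{K}\big|\{f:T_f\cap\{k_1,\ldots,k_i\}=\emptyset\}\big|.
\end{equation}
Averaging over the orderings gives $R\geq\RMN$. The bound in \cite{CBK} rounds up each term of this average before computing the next one from it. The $i$-th term gains at most $i-1$ in this way, so that bound on $RF$ is at most $\RMN F+K^2/2$. The bound in \cite[Theorem 1]{CHWW} is the maximum of (\ref{acyclic}) over all orderings. Even this maximum can be close to $\RMN F$ at polynomial subpacketization.

\begin{lemma}\label{barrier}
Let $1\leq t\leq K/2$ and $0<\eta\leq1$. There is a biregular placement with $F=K\lceil12\eta^{-2}tK\ln K\rceil$ for which the right side of (\ref{acyclic}) is at most $(1+\eta)\RMN F$ for every ordering.
\end{lemma}
\begin{IEEEproof}
Let $\cK=\mathbb{Z}_K$. Choose $n=F/K$ independent uniform $t$-sets, and take all $K$ translates of each as the sets $T_f$. For a fixed ordering, the right side of (\ref{acyclic}) divided by $K^2$ is a sum of $n$ independent variables in $[0,1]$, each of mean $\RMN/K\geq\frac{1}{4t}$. By the Chernoff bound, it exceeds $1+\eta$ times its mean with probability at most $e^{-\eta^2n/(12t)}\leq K^{-K}$. There are $K!<K^K$ orderings.
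\end{IEEEproof}

We therefore use the polymatroid formulation of index coding \cite{BKL,ABK}. Identify $\cK$ with $[K]$, let user $k$ demand file $k$, and let $X$ be the broadcast. Thus $X$ is a function of the files and $H(X)\leq RF$. The missing subfiles form the vertex set
\[
V=\{(k,f):k\notin T_f\},\qquad |V|=F(K-t),
\]
of the caching line graph of \cite{PK,CBK}. The \textit{support} of a vertex $(k,f)$ is the $(t+1)$-set $T_f+k$. Let $\cU_k$ be the user-clique consisting of all vertices $(k,f)$. Let $\cO_k$ be the set of vertices whose support does not contain $k$. For $A\subseteq V$ define
\[
r(A)=H(X\mid W_{\overline{A}}),
\]
where $W_{\overline{A}}$ denotes all subfiles of the library other than those indexed by $A$.

\begin{lemma}\label{rank}
The function $r$ is a polymatroid with $r(A)\leq|A|$ and $r(V)\leq RF$. If $A\subseteq\cU_k$ and $B\subseteq\cO_k$, then $r(A\mid B)=|A|$.
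\end{lemma}
\begin{IEEEproof}
We have $r(A)\leq H(W_A)=|A|$ because $X$ is a function of the files. Conditioning reduces entropy, so $r$ is nondecreasing and at most $H(X)$. Submodularity follows from $r(A)=H(X,W_{\overline{A}})-|\overline{A}|$. For the last statement, $W_{\overline{A\cup B}}$ includes the cache of user $k$, so together with $X$ it determines $W_A$. Hence $r(A\cup B)=H(X,W_A\mid W_{\overline{A\cup B}})=|A|+r(B)$.
\end{IEEEproof}

We also need the following known form of Han's inequality (see \cite{MT}).

\begin{lemma}\label{packing}
Let $g$ be a polymatroid and $A_1,\ldots,A_n\subseteq A$. If each element of $A$ lies in at most $d$ of the $A_i$, then $\sum_ig(A_i\mid A\setminus A_i)\leq d\,g(A)$.
\end{lemma}
\begin{IEEEproof}
Order $A$, and let $A_{<a}$ be the set of elements before $a$. The chain rule and submodularity give $g(A_i\mid A\setminus A_i)\leq\sum_{a\in A_i}g(\{a\}\mid A_{<a})$. Now sum over $i$.
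\end{IEEEproof}

\section{A new lower bound on the rate}
\label{lowerbound}
In this section we show that a placement with rate close to $\RMN$ must be close to a combinatorial design. Write $R=(1+\epsilon)\RMN$, so that $\epsilon\geq0$ and $RF=(1+\epsilon)\frac{|V|}{t+1}$.

For $S\subseteq\cK$, let $V(S)$ be the set of vertices with support inside $S$. Give the users independent uniform times in $[0,1]$, and let $S_s$ be the set of users with time at most $s$.

\begin{lemma}\label{induced}
For $0\leq s\leq1$, $\EE\,r(V(S_s))\leq\frac{|V|}{t+1}(s^{t+1}+\epsilon)$.
\end{lemma}
\begin{IEEEproof}
If $k\notin S$ then $V(S)\subseteq\cO_k$, so Lemma \ref{rank} gives
\[
r(V(S+k))\geq r(V(S))+|\{f:T_f\subseteq S\}|.
\]
Starting from $S_s$, add the other users in order of time. A vertex $(k,f)$ is counted when $k$ is the last user of its support and has time greater than $s$. This has probability $\frac{1-s^{t+1}}{t+1}$. Therefore $RF\geq\EE\,r(V(S_s))+\frac{|V|}{t+1}(1-s^{t+1})$.
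\end{IEEEproof}

For $k\in Q\subseteq S$, let $V_Q(S)$ be the set of vertices in $V(S)$ whose support contains $Q$. Define
\begin{align*}
A_Q(S)&=V(S)\setminus V_Q(S),\\
G_{k,Q}(S)&=\cU_k\cap V_Q(S),\\
\mu_Q(S)&=r(V_Q(S)\mid A_Q(S)),\\
d_{k,Q}(S)&=|G_{k,Q}(S)|-r(G_{k,Q}(S)\mid A_Q(S))\geq0.
\end{align*}
Informally, $\mu_Q$ is the part of the broadcast due only to vertices that involve all of $Q$. The \textit{defect} $d_{k,Q}$ measures how far the demands of user $k$ among these vertices fail to contribute in full. By Lemma \ref{rank}, $d_{k,\{k\}}(S)=0$. The next lemma controls the defect when $Q$ grows by one user.

\begin{lemma}\label{step}
If $k\in Q\subseteq S'\subseteq S$, then
\begin{multline*}
\sum_{w\in S\setminus S'}d_{k,Q+w}(S'+w)\\
\leq d_{k,Q}(S)+\mu_Q(S')-|G_{k,Q}(S')|.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Put $A=A_Q(S)$, $P=V_Q(S')$ and $G'=G_{k,Q}(S')\subseteq P$. For $w\in S\setminus S'$ put $G_w=G_{k,Q+w}(S'+w)$, and let $G=\bigcup_wG_w$. The sets $G'$ and $G_w$ are pairwise disjoint subsets of $G_{k,Q}(S)$.

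The support of a vertex in $A_{Q+w}(S'+w)$ either fails to contain $Q$, or contains $Q$ and misses $w$. Hence $A_{Q+w}(S'+w)\subseteq A\cup P$. The sum in the lemma is therefore at most
\begin{multline*}
\sum_w\big(|G_w|-r(G_w\mid A\cup P)\big)\leq|G|-r(G\mid A\cup P)\\
=|G|-r(G\cup P\mid A)+r(P\mid A).
\end{multline*}
The function $B\mapsto|B|-r(B\mid A)$ is nondecreasing, since one vertex adds at most $1$ to $r$. Thus
\[
r(G\cup P\mid A)\geq r(G\cup G'\mid A)\geq|G|+|G'|-d_{k,Q}(S).
\]
Finally $r(P\mid A)\leq\mu_Q(S')$, because $A\supseteq A_Q(S')$.
\end{IEEEproof}

For $0\leq i\leq t$, define the average defect
\[
\delta_i(s)=\frac{1}{|V|\binom{t}{i}}\sum_{|Q|=i+1}\ \sum_{k\in Q}\EE\,d_{k,Q}(S_s\cup Q).
\]

\begin{lemma}\label{defect}
For $0\leq i\leq t$ and $0<s\leq1$,
\begin{multline}\label{excess}
\sum_{|Q|=i+1}\ \sum_{k\in Q}\EE\big[\mu_Q(S_s\cup Q)-|G_{k,Q}(S_s\cup Q)|\big]\\
\leq|V|\binom{t}{i}\frac{\epsilon}{s^{i+1}}.
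\end{multline}
Further, with $s_j=1-\frac{j}{2t}$, we have $\delta_j(s_j)\leq2j(2e)^j\epsilon$ for all $j\in[t]$.
\end{lemma}
\begin{IEEEproof}
Each support contains $\binom{t+1}{i+1}$ sets $Q$ of size $i+1$. By Lemma \ref{packing}, $\sum_{Q\subseteq S}\mu_Q(S)\leq\binom{t+1}{i+1}r(V(S))$. Take $S=S_s$ and use Lemma \ref{induced} to get
\[
s^{i+1}\sum_Q\EE\,\mu_Q(S_s\cup Q)\leq\frac{|V|\binom{t}{i}}{i+1}(s^{t+1}+\epsilon).
\]
Also $\sum_Q\sum_{k\in Q}\EE|G_{k,Q}(S_s\cup Q)|=|V|\binom{t}{i}s^{t-i}$. These two facts give (\ref{excess}).

Now let $i<t$ and $0<s'<s$. Apply Lemma \ref{step} with $S=S_s\cup Q$ and $S'=S_{s'}\cup Q$, take expectations, and sum over $k$ and $Q$. A user $w\notin Q$ lies in $S\setminus S'$ with probability $s-s'$, independently of the other users. Each pair $(k,Q+w)$ arises $i+1$ times, and $(i+1)\binom{t}{i+1}=(t-i)\binom{t}{i}$. By (\ref{excess}),
\[
(s-s')(t-i)\,\delta_{i+1}(s')\leq\delta_i(s)+\frac{\epsilon}{(s')^{i+1}}.
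\]
Since $s_{i+1}\geq\frac12$, this gives $\delta_{i+1}(s_{i+1})\leq\frac{2t}{t-i}\big(\delta_i(s_i)+2^{i+1}\epsilon\big)$. We have $\delta_0=0$ and $\prod_{i=0}^{j-1}\frac{t}{t-i}\leq\frac{j^j}{j!}\leq e^j$. Therefore
\[
\delta_j(s_j)\leq\sum_{i=0}^{j-1}2^{i+1}\epsilon\cdot2^{j-i}e^j=2j(2e)^j\epsilon.
\]
\end{IEEEproof}

For $J\subseteq\cK$ let $n_J=|\{f:J\subseteq T_f\}|$. The mean of $n_J$ over the $j$-sets is $\bar n=F\binom{t}{j}/\binom{K}{j}$. Define
\[
\Delta_j=\frac{1}{2\bar n}\avg_{|J|=j}|n_J-\bar n|.
\]
This is the total variation distance between a uniform $j$-set and a random $j$-subset of a random $T_f$. It is zero exactly when the sets $T_f$ form a $j$-design.

\begin{theorem}\label{stability}
For every $t$-regular placement, every delivery scheme and every $j\in[t]$,
\[
R\geq\RMN\left(1+\frac{\Delta_j}{5j^3\,22^j}\right),\quad\text{and}\quad\Delta_j\geq1-\frac{F\binom{t}{j}}{\binom{K}{j}}.
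\]
\end{theorem}
\begin{IEEEproof}
The second inequality holds because $n_J>0$ for at most $F\binom{t}{j}$ of the $j$-sets.

For the first, let $s=s_j$ and $|Q|=j+1$, and evaluate $\mu$, $G$ and $d$ at $S_s\cup Q$. For every $k\in Q$ we have $\mu_Q\geq|G_{k,Q}|-d_{k,Q}$ and $\EE|G_{k,Q}|=s^{t-j}(n_{Q-k}-n_Q)$. Choosing the $k$ with the largest $n_{Q-k}$ gives
\[
\EE\,\mu_Q-\avg_{k\in Q}\EE|G_{k,Q}|\geq s^{t-j}\Lambda_Q-\sum_{k\in Q}\EE\,d_{k,Q},
\]
where $\Lambda_Q=\max_{k\in Q}n_{Q-k}-\avg_{k\in Q}n_{Q-k}$. Summing over $Q$ and using (\ref{excess}),
\[
(j+1)s^{t-j}\sum_Q\Lambda_Q\leq|V|\binom{t}{j}\left(\frac{\epsilon}{s^{j+1}}+(j+1)\delta_j(s)\right).
\]
Here $|V|\binom{t}{j}=(K-t)\binom{K}{j}\bar n\leq(j+1)\binom{K}{j+1}\bar n$. Also $s^{t+1}\geq s^{2t}\geq4^{-j}$, since $1-x\geq4^{-x}$ on $[0,\frac12]$. By Lemma \ref{defect},
\begin{align}
\avg_Q\Lambda_Q&\leq4^j\big(1+2j(j+1)(2e)^j\big)\epsilon\,\bar n\nonumber\\
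&\leq5j^2\,22^j\epsilon\,\bar n.\label{local}
\end{align}

It remains to pass from neighbouring sets to all sets. Let $J,J'$ be independent uniform $j$-sets, so that $2\bar n\Delta_j\leq\EE|n_J-n_{J'}|$. Move from $J$ to $J'$ by exchanging the elements of $J\setminus J'$ for those of $J'\setminus J$ one at a time, in random order. There are at most $j$ steps. Given their number, each step is by symmetry a uniformly random pair $(Q-k,Q-k')$ with $k\neq k'$. For a fixed $Q$, the average of $|n_{Q-k}-n_{Q-k'}|$ is at most $2\Lambda_Q$. Thus $\bar n\Delta_j\leq j\avg_Q\Lambda_Q$, and (\ref{local}) gives $\Delta_j\leq5j^3\,22^j\epsilon$.
\end{IEEEproof}

\section{An unbounded improvement for small caches}
\label{unbounded}
The proof of Theorem \ref{stability} is useful only when $R$ is close to $\RMN$. To obtain larger factors, we measure how much each part of a cache is needed in decoding.

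\subsection{The effect of erasing part of a cache}
The next lemma defines a number $x_{k,f}(Y)$ for each vertex $(k,f)$ and each $Y\subseteq\cF$. Informally, it is the extent to which user $k$ loses $W_{k,f}$ when the indices in $Y$ are erased from its cache.

\begin{lemma}\label{interference}
Fix $0<\theta<1$. There are a polymatroid $\rho$ on $\cF$ with $\rho(\cF)\leq\frac{RF}{1-\theta}$, and nondecreasing functions $x_{k,f}:2^{\cF}\to[0,1]$ for $(k,f)\in V$, with the following properties.
\begin{itemize}
\item[(a)] $x_{k,f}(\emptyset)=0$, and $x_{k,f}(Y)$ depends only on $Y\cap\cZ_k$.
\item[(b)] For every user $k$ and all $Y\subseteq Y'$,
\[
\sum_{f\in\overline{\cZ}_k}\big(x_{k,f}(Y')-x_{k,f}(Y)\big)\leq\rho(Y'\mid Y\cup\overline{\cZ}_k).
\]
\item[(c)] For every $Y$,
\[
\sum_{(k,f)\in V:\,f\in Y}\big(1-x_{k,f}(Y)\big)\leq\frac{RF}{\theta}.
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
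For $I\subseteq\cK$ write $I[Y]=V\cap(I\times Y)$. Let $I$ be random of density $\theta$, and fix an order on $\cF$. Let $\cU_k^{<f}$ consist of the vertices $(k,f')$ with $f'<f$, and put $O_k(Y)=(I-k)[Y\cup\overline{\cZ}_k]$. Define
\begin{align*}
\rho(Y)&=\tfrac{1}{1-\theta}\,\EE\,r(I[Y]),\\
x_{k,f}(Y)&=1-\EE\,r\big(\{(k,f)\}\mid O_k(Y)\cup\cU_k^{<f}\big).
\end{align*}
The stated bounds and monotonicity follow from Lemma \ref{rank}. So does (a), because $O_k(\emptyset)\subseteq\cO_k$.

By the chain rule, the left side of (b) equals
\[
\EE\big[r(\cU_k\mid O_k(Y))-r(\cU_k\mid O_k(Y'))\big],
\]
which is at most $\EE\,r(O_k(Y')\mid O_k(Y))$. The set $I-k$ has the law of $I$ given $k\notin I$, an event of probability $1-\theta$. This proves (b).

For (c), removing part of the conditioning and using the chain rule gives
\[
\sum_{f\in Y\cap\overline{\cZ}_k}(1-x_{k,f}(Y))\leq\EE\,r\big(\{k\}[Y]\mid(I-k)[Y]\big).
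\]
The event $k\in I$ is independent of $I-k$. Hence the sum of the right side over $k$ equals $\frac1\theta\EE\sum_{k\in I}r(\{k\}[Y]\mid(I-k)[Y])$. By Lemma \ref{packing} with $d=1$, this is at most $RF/\theta$.
\end{IEEEproof}

For $B\subseteq\cF$ and $\Gamma\subseteq\cK$, write
\[
B\av{\Gamma}=\{f\in B:T_f\cap\Gamma=\emptyset\}.
\]
The next two lemmas pull in opposite directions. If the rate is small, then $x_{k,f}(\cF\av{\Gamma})$ is usually small for a random $\Gamma$ of suitable density. However, it is usually close to $1$ once the users of $T_f$ are taken out of $\Gamma$.

\begin{lemma}\label{decay}
Let $A,B\subseteq\cF$ and $L\subseteq\cK$. If $\Gamma$ is a random subset of $L$ of density $p>0$, then
\[
\sum_{(k,f)\in V:\,k\in L}\EE\big[x_{k,f}(A\cup B\av{\Gamma})-x_{k,f}(A)\big]\leq\frac{\rho(B\mid A)}{p}.
\]
\end{lemma}
\begin{IEEEproof}
For $k\in\Gamma$ let $B_k=\{f\in B:T_f\cap\Gamma=\{k\}\}$, so that $B_k=B\av{\Gamma-k}\cap\cZ_k$. These sets are disjoint, and $B_{k'}\subseteq\overline{\cZ}_k$ for $k'\neq k$. By Lemma \ref{interference}(b), and by Lemma \ref{packing} for $\rho(\cdot\mid A)$,
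\begin{multline*}
\sum_{k\in\Gamma}\sum_{f\in\overline{\cZ}_k}\big[x_{k,f}(A\cup B\av{\Gamma-k})-x_{k,f}(A)\big]\\
\leq\sum_{k\in\Gamma}\rho(B_k\mid A\cup\overline{\cZ}_k)\leq\rho(B\mid A).
\end{multline*}
Take expectations. The event $k\in\Gamma$ has probability $p$ and is independent of $\Gamma-k$. Since $B\av{\Gamma}\subseteq B\av{\Gamma-k}$, the lemma follows.
\end{IEEEproof}

\begin{lemma}\label{robust}
If $\Gamma$ is a random subset of $\cK$ of density $p<1$, then
\[
\sum_{(k,f)\in V}\EE\big[1-x_{k,f}(\cF\av{\Gamma\setminus T_f})\big]\leq\frac{RF}{\theta(1-p)^t}.
\]
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{interference}(c) to $Y=\cF\av{\Gamma}$ and take expectations. The event $f\in Y$ has probability $(1-p)^t$. Given this event, $\Gamma$ has the law of $\Gamma\setminus T_f$.
\end{IEEEproof}

\subsection{Subquadratic subpacketization}
When $F$ is small, a typical $T_f$ contains few users who share a cached subfile with user $k$. Lemmas \ref{decay} and \ref{robust} then concern almost the same quantity. The resulting factor $\ln t$ is analogous to the one in the independence number of triangle-free graphs \cite{She}.

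\begin{theorem}\label{logbound}
For any sequence of schemes with biregular placements, $t\to\infty$ and $F=o\big(\frac{K^2}{t^2\ln t}\big)$, we have
\[
R\geq(1-o(1))\frac{K\ln t}{t}.
\]
\end{theorem}
\begin{IEEEproof}
We may assume $R\leq\frac{K\ln t}{t}$. Let $Z=|\cZ_k|=tF/K$. Since $Z\geq1$, the hypothesis implies $t=o(K)$. Fix $\theta$, and let $\Gamma\subseteq\cK$ have density $p=(1-\theta)\frac{\ln t}{t}$. Then $(1-p)^{-t}=t^{1-\theta+o(1)}$, so the right side in Lemma \ref{robust} is $o(KF)$.

Let $H_k=\bigcup_{f\in\cZ_k}T_f$, so that $|H_k|\leq tZ$. By Lemma \ref{interference}(a), $x_{k,f}(\cF\av{\Gamma})$ depends only on $\Gamma\cap H_k$. It therefore equals $x_{k,f}(\cF\av{\Gamma\setminus T_f})$ except with probability at most $p|T_f\cap H_k|$. The sum of these probabilities is at most
\[
p\sum_kZ|H_k|\leq KZ^2\ln t=o(KF).
\]
Hence $\sum_{(k,f)\in V}\EE\,x_{k,f}(\cF\av{\Gamma})\geq(1-o(1))KF$. By Lemma \ref{decay} with $A=\emptyset$, $B=\cF$ and $L=\cK$, this sum is at most $\frac{RF}{(1-\theta)p}$. Thus $R\geq(1-\theta)^2(1-o(1))\frac{K\ln t}{t}$ for every $\theta$.
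\end{IEEEproof}

\subsection{Polynomial subpacketization}
For larger $F$, the gap between Lemmas \ref{decay} and \ref{robust} is not a contradiction. It shows instead that some user $w\in T_f$ influences $x_{k,f}$. We restrict attention to the subfiles cached by $w$ and repeat the argument. Each new user is chosen so that the number of remaining subfiles falls by a factor of at least $\sqrt{K/t}$. If $R=O(K/t)$, this can be repeated any fixed number of times, which forces $F$ to be large.

\begin{theorem}\label{main}
For all $a,C>0$ there is a $t_0$ with the following property. If $t_0\leq t\leq K/2$, then every scheme with a $t$-regular placement and $F\leq(K/t)^a$ has rate $R>CK/t$.
\end{theorem}
\begin{IEEEproof}
Suppose not. Then there is a sequence of such schemes with $t\to\infty$ and $R\leq CK/t$. All limits below are along this sequence or its subsequences.

Fix an index $f$ and put the users outside $T_f$ first in (\ref{acyclic}). This gives $RF\geq K-t\geq K/2$. Hence $F\geq\frac{t}{2C}\to\infty$, and so $K/t\to\infty$. We use Lemma \ref{interference} with $\theta=\frac12$, so that $\rho(\cF)\leq2CKF/t$.

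\textit{Light tuples.} For a tuple $J$ of distinct users, let $n_J$ be the number of $f$ with $J\subseteq T_f$. Write $Jw$ for $J$ followed by $w$, and put
\[
L_J=\big\{w\notin J:n_{Jw}\leq\sqrt{t/K}\;n_J\big\}.
\]
Since $\sum_{w\notin J}n_{Jw}\leq t\,n_J$, at most $|J|+\sqrt{tK}$ users lie outside $L_J$. For tuples of fixed length this is $o(K)$.

Let $\cJ_0$ contain only the empty tuple, and let $\cJ_{j+1}=\{Jw:J\in\cJ_j,\ w\in L_J\}$. Define
\[
\cI_j=\{(J,k,f):J\in\cJ_j,\ (k,f)\in V,\ J\subseteq T_f\}.
\]
Note that $\sum_{J\in\cJ_j}n_J\leq Ft^j$, so $|\cI_j|\leq KFt^j$. Every $J\in\cJ_j$ has $n_J\leq F(t/K)^{j/2}$. Therefore
\begin{equation}\label{empty}
\cI_j=\emptyset\quad\text{for }j>2a.
\end{equation}

\textit{Nested restrictions.} Given fixed positive integers $\kappa_1,\kappa_2,\ldots$, let $\Gamma_1,\Gamma_2,\ldots$ be independent random subsets of $\cK$ of densities $\kappa_1/t,\kappa_2/t,\ldots$. For the empty tuple put $A_\emptyset=\emptyset$ and $B_\emptyset=\cF$. For $J\in\cJ_j$ and $w\in L_J$ put
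\begin{align*}
A_{Jw}&=A_J\cup B_J\av{\Gamma_{j+1}+w},\\
B_{Jw}&=B_J\av{\Gamma_{j+1}}\cap\cZ_w.
\end{align*}
Each index lies in at most $t$ of the sets $\cZ_w$. Lemma \ref{packing}, applied to $\rho(\cdot\mid A_J)$ on the set $B_J\av{\Gamma_{j+1}}$, gives $\sum_w\rho(B_{Jw}\mid A_{Jw})\leq t\,\rho(B_J\mid A_J)$. By induction,
\begin{equation}\label{budget}
\sum_{J\in\cJ_j}\rho(B_J\mid A_J)\leq2CKFt^{j-1}.
\end{equation}

For $(J,k,f)\in\cI_j$ and $\Gamma\subseteq\cK$ define
\[
y_{J,k,f}(\Gamma)=x_{k,f}(A_J\cup B_J\av{\Gamma})-x_{k,f}(A_J).
\]
This lies in $[0,1]$ and is nonincreasing in $\Gamma$. An index in $B_J\av{\Gamma_{j+1}\cup\Gamma}$ belongs to $B_{Jw}\av{\Gamma}$ if $w$ caches it, and to $A_{Jw}$ otherwise. Hence, for $w\in T_f\cap L_J$,
\begin{equation}\label{next}
y_{Jw,k,f}(\Gamma)\geq y_{J,k,f}(\Gamma_{j+1}\cup\Gamma)-y_{J,k,f}(\Gamma_{j+1}+w).
\end{equation}
Let $\Gamma^\kappa$ denote a further independent random subset of $\cK$ of density $\kappa/t$, and put
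\[
\Phi_j(\kappa)=\frac{1}{KFt^j}\sum_{(J,k,f)\in\cI_j}\EE\,y_{J,k,f}(\Gamma^\kappa\setminus T_f).
\]

\textit{Claim:} For each $j\geq0$ there are $\kappa_1,\ldots,\kappa_j$, a number $\eta>0$ and a subsequence along which $\liminf\Phi_j(\kappa)\geq\eta$ for every fixed positive integer $\kappa$.

The claim contradicts (\ref{empty}), so it implies the theorem.

\textit{Proof of the Claim:} For $j=0$, Lemma \ref{robust} gives
\[
\Phi_0(\kappa)\geq1-\frac{t}{K}-\frac{2C}{t(1-\kappa/t)^t}\longrightarrow1.
\]
Assume the claim for $j$, and let $b=\lceil4C/\eta\rceil$. For $0\leq\sigma\leq b$ and $(J,k,f)\in\cI_j$, let $\Gamma^{\kappa,\sigma}$ be an independent random set that contains each user independently with probability
\[
\begin{cases}
\kappa/t&\text{outside }T_f,\\
\sigma/t&\text{in }T_f\cap L_J,\\
0&\text{in }T_f\setminus L_J.
\end{cases}
\]
Define
\[
h(\kappa,\sigma)=\frac{1}{KFt^j}\sum_{(J,k,f)\in\cI_j}\EE\,y_{J,k,f}(\Gamma^{\kappa,\sigma}).
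\]
Then $h\in[0,1]$ is nonincreasing in both arguments, and $h(\kappa,0)=\Phi_j(\kappa)$. We proceed in three steps.

\textit{Step 1: $h$ drops as $\sigma$ grows.} Let $\kappa\geq b$. Then $\Gamma^{\kappa,b}$ contains every user of $L_J$ with probability at least $b/t$. So $\EE\,y_{J,k,f}$ can only increase if we replace this set by a random subset of $L_J$ of density $b/t$, whose law does not depend on $f$. By Lemma \ref{decay} and (\ref{budget}), the terms with $k\in L_J$ contribute at most $2C/b\leq\eta/2$ to $h(\kappa,b)$. The terms with $k\notin L_J$ number $o(K)\cdot Ft^j$, so they contribute $o(1)$. Hence
\begin{equation}\label{drop}
\liminf\big(h(\kappa,0)-h(\kappa,b)\big)\geq\eta/2.
\end{equation}

\textit{Step 2: choice of $\kappa_{j+1}$.} By a diagonal argument, pass to a subsequence along which $\int_0^bh(\kappa,\sigma)\,d\sigma$ converges for every positive integer $\kappa$. The limits are nonnegative and nonincreasing in $\kappa$. So there is an integer $\lambda\geq b$ such that, for every fixed positive integer $\kappa$,
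\begin{equation}\label{stable}
\lim\int_0^b\big(h(\lambda,\sigma)-h(\lambda+\kappa,\sigma)\big)\,d\sigma\leq\eta/4.
\end{equation}
We take $\kappa_{j+1}=\lambda$.

\textit{Step 3: passing to $j+1$.} Fix $\kappa$ and $\sigma\in[0,b]$. The elements of $\cI_{j+1}$ are the triples $(Jw,k,f)$ with $(J,k,f)\in\cI_j$ and $w\in T_f\cap L_J$. For such a triple write $y=y_{J,k,f}$ and $\widetilde\Gamma=\Gamma^{\lambda,\sigma}$, and let $\Gamma'=\Gamma^\kappa\setminus T_f$ be independent of $\widetilde\Gamma$.

The laws of $\widetilde\Gamma$ and $\Gamma_{j+1}$ differ only on the $t$ users of $T_f$, each of whom is included in $\widetilde\Gamma$ with probability at most $\lambda/t$. Hence, for every set $S$,
\[
\Pr[\Gamma_{j+1}=S]\geq c\,\Pr[\widetilde\Gamma=S],\qquad c=(1-\lambda/t)^t.
\]
The quantity $y_{Jw,k,f}(\Gamma')$ is a nonnegative function of $\Gamma_{j+1}$. So its expectation is at least $c$ times its expectation with $\widetilde\Gamma$ in place of $\Gamma_{j+1}$. By (\ref{next}),
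\begin{multline}\label{two}
\tfrac1c\,\EE\,y_{Jw,k,f}(\Gamma')\geq\EE\big[y(\widetilde\Gamma)-y(\widetilde\Gamma+w)\big]\\
-\EE\big[y(\widetilde\Gamma)-y(\widetilde\Gamma\cup\Gamma')\big].
\end{multline}
Differentiating a product measure (Russo's formula \cite{Rus}) gives
\[
\frac1t\sum_{w\in T_f\cap L_J}\EE\big[y(\widetilde\Gamma)-y(\widetilde\Gamma+w)\big]=-\Big(1-\frac{\sigma}{t}\Big)\frac{\partial}{\partial\sigma}\EE\,y(\widetilde\Gamma).
\]
The last expectation in (\ref{two}) is nonnegative and is the same for each of the at most $t$ users $w$. Also $\EE\,y(\widetilde\Gamma\cup\Gamma')\geq\EE\,y(\Gamma^{\lambda+\kappa,\sigma})$, because $\widetilde\Gamma\cup\Gamma'$ has density at most $(\lambda+\kappa)/t$ outside $T_f$. Summing (\ref{two}) over $\cI_{j+1}$ and dividing by $KFt^{j+1}$, we obtain
\begin{multline*}
\tfrac1c\,\Phi_{j+1}(\kappa)\geq-\Big(1-\frac{b}{t}\Big)\frac{\partial h}{\partial\sigma}(\lambda,\sigma)\\
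-\big(h(\lambda,\sigma)-h(\lambda+\kappa,\sigma)\big).
\end{multline*}
Integrate over $\sigma\in[0,b]$. By (\ref{drop}) and (\ref{stable}), and since $c\to e^{-\lambda}$,
\[
\liminf\Phi_{j+1}(\kappa)\geq\frac{\eta\,e^{-\lambda}}{4b}.
\]
The right side is positive and does not depend on $\kappa$. This proves the claim for $j+1$, and hence the theorem.
\end{IEEEproof}

\section{Asymptotic analysis of the proposed bounds}
\label{asymptotics}
We first consider fixed $t$. Let $R^*(K,t,F)$ be the infimum of the rates of all schemes with a $t$-regular placement and subpacketization $F$.

\begin{corollary}\label{fixed}
If $F=(1-\beta)\binom{K}{t}$ with $0\leq\beta<1$, then
\[
1+\frac{\beta}{5t^3\,22^t}\leq\frac{R^*(K,t,F)}{\RMN}\leq\frac{1}{1-\beta}.
\]
In particular, for fixed $t$, the rate $(1+o(1))\RMN$ is attainable with a $t$-regular placement only if $F\geq(1-o(1))\binom{K}{t}$.
\end{corollary}
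\begin{IEEEproof}
The lower bound is Theorem \ref{stability} with $j=t$. For the upper bound, take any $F$ distinct $t$-sets as the $T_f$. Send the $\binom{K}{t+1}$ sums of \cite{MaN}, omitting the subfiles that no longer exist.
\end{IEEEproof}

Thus the relative loss in rate is $\Theta_t(\beta)$ for $\beta\leq\frac12$. We next remove the assumptions of symmetry and regularity from Theorem \ref{main}. Recall that the scheme of \cite{MaN} always attains a rate of at most $N/M$.

\begin{corollary}\label{general}
Fix $\delta>0$. Consider any sequence of schemes with uncoded placement and equal-sized subfiles such that $N\geq K$, $\frac{KM}{N}\to\infty$, $\frac{M}{N}\leq K^{-\delta}$ and $F\leq K^{O(1)}$. Then $\frac{R}{N/M}\to\infty$, whatever the delivery.
\end{corollary}
\begin{IEEEproof}
Let $\tau=KM/N$. Keep the $K$ files that occupy the least total cache space, and fix the others to constants. The remaining subfiles are cached by at most $\tau$ users on average. Index the remaining files by $\mathbb{Z}_K$, and run $K$ independent copies of the scheme, also indexed by $\mathbb{Z}_K$. Let the new file $i$ consist of file $i+s$ of copy $s$, for all $s$.

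Label each subfile of a new file by its old file index and old subfile index. The set of users caching it depends only on this label. We thus have a symmetric placement with subpacketization $KF$ and rate at most $R$.

At least half of the labels are cached by at most $t=\lfloor2\tau\rfloor$ users. Fix the subfiles with other labels to constants and discard them, which at most doubles the rate. Enlarge the remaining sets $T_f$ to size exactly $t$. We have $t\to\infty$ and $K/t\geq K^\delta/2$. Hence, for large $K$, $t\leq K/2$ and $KF\leq(K/t)^a$ with a fixed $a$. Theorem \ref{main} gives $2Rt/K\to\infty$, and $t/K\leq2M/N$.
\end{IEEEproof}

The condition $\frac{KM}{N}\to\infty$ is necessary, since for a fixed integer $t$ the scheme of \cite{MaN} itself has polynomial subpacketization.

Theorem \ref{main} also applies at the parameters of the projective geometry scheme of \cite{CBK}. For its parameters $q$, $m\geq1$ and $\alpha\geq1$, that scheme has
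\[
K=\frac{q^{m+\alpha+1}-1}{q-1},\quad\frac{KM}{N}=\frac{q^{m+1}-1}{q-1},\quad F\leq K^{m+1}.
\]
Here $N/M\geq q^\alpha$, so $F\leq(N/M)^{(m+1)(m+2)}$. For fixed $m$ and $q\to\infty$, no other biregular placement and no other delivery with these values of $K$, $\frac{M}{N}$ and $F$ can stay within a constant factor of $\RMN$.

\begin{table}[htbp]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
$t$ & $F$ & \cite{CBK} & this work\\
\hline
fixed & $(1-\beta)\binom{K}{t}$ & $1+O(\frac{K}{F})$ & $1+\Omega_t(\beta)$\\
\hline
$\to\infty$ & $o(\frac{K^2}{t^2\ln t})$ & $1+O(\frac{Kt}{F})$ & $(1-o(1))\ln t$\\
\hline
$\to\infty$ & $(K/t)^{O(1)}$ & $1+O(\frac{Kt}{F})$ & $\to\infty$\\
\hline
\end{tabular}
\caption{Lower bounds on $R/\RMN$ for biregular placements with $t\leq K/2$ and arbitrary delivery.}
\label{comparison}
\end{table}

Table \ref{comparison} compares our bounds with that of \cite{CBK}. For $t\to\infty$ and $t\leq K^{1-\delta}$, the placements of Lemma \ref{barrier} with $\eta=1/\ln K$ fall under its last row. On these placements, every ordering in (\ref{acyclic}) gives at most $(1+o(1))\RMN$, while the optimal delivery rate is larger by an unbounded factor.

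Our bounds leave three points open. The constant in Theorem \ref{stability} is small and we have not optimized it. Theorem \ref{main} gives no explicit rate of growth, and we do not know whether the factor $\ln t$ in Theorem \ref{logbound} is best possible. Finally, Theorem \ref{main} requires $F$ to be polynomial in $N/M$, so it does not decide the rate attainable with polynomial subpacketization when $\frac{M}{N}$ is constant.

\end{document}
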